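\documentclass{llncs}

\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[colorlinks]{hyperref}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\post}{post}

\begin{document}

\title{Semilinear Amalgamation Languages Are Parikh-Bounded and Semilinear
Pushdown VASS Are Flattable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A language is \emph{Parikh-bounded} if its intersection with some
$w_1^*\cdots w_k^*$ retains its whole Parikh image. Context-free languages have
this property, and Ganty, Majumdar and Monmege used it to underapproximate
recursive programs. We prove that every language that has a semilinear Parikh
image and is recognized by a concatenative amalgamation system is
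Parikh-bounded. Such systems include vector addition systems with states
(VASS), pushdown VASS, and valence automata over every graph monoid that is not
Turing-complete. The proof rests on a covering theorem: if runs are
well-quasi-ordered and can be amalgamated, then every semilinear set of values
of runs is covered by pumping finitely many runs in finitely many ways.

As our main application, we determine when bounded underapproximation is exact
for recursive counter programs without zero tests. One bounded language of
control paths reaches every reachable configuration if and only if the
reachability set is semilinear. This extends Leroux's flattability theorem from
VASS to pushdown VASS, and gives a short new proof of the original. The
equivalence fails for recursive programs with a single zero-tested counter. For
effective systems the bounded languages can be computed by enumeration; we give
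no complexity bound.
\end{abstract}

\section{Introduction}

A program with procedures and unbounded counters becomes much easier to analyze
once its control paths are confined to a \emph{bounded} language, that is, to a
subset of some $w_1^*\cdots w_k^*$. Ganty, Majumdar and Monmege \cite{GMM} built
an underapproximation scheme on this fact. From the context-free language $L$
of control paths they construct a bounded subset with the same Parikh image.
They compute the configurations reached along this subset, remove it from $L$,
and repeat.

Two guarantees come with the scheme: each round keeps a permutation of every
remaining path, and every path is examined in some round. Neither implies that
the reachability set is ever obtained. A permutation of an executable path may
drive a counter below zero, and covering all paths may take infinitely many
rounds. So when does a bounded language lose nothing?

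There is an evident necessary condition. Along a bounded context-free language,
a program that increments and decrements counters reaches only a semilinear
set. We show that for these programs, which are equivalent to pushdown vector
addition systems with states (pushdown VASS), the condition is also sufficient.
The reason is not specific to stacks or counters, and we present it in three
steps.

\smallskip\noindent
{\bf A covering theorem for semilinear sets.}
Suppose that the runs of a system have values in $\ints^p$ and are
well-quasi-ordered. Suppose also that two extensions of a run can be
amalgamated into one, in such a way that their contributions to the value add
up. We prove that every semilinear set of values is covered by finitely many
linear sets, each obtained from one run by repeating finitely many of its
extensions (Th.~\ref{th:cover}). It follows that a subset of $\nats^p$ is
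semilinear exactly when both it and its complement are value sets of such
systems.

\smallskip\noindent
{\bf Parikh-equivalent bounded subsets beyond context-free languages.}
Anand, Schmitz, Sch\"utze and Zetzsche \cite{ASSZ} introduced concatenative
amalgamation systems as a common abstraction of many infinite-state models. We
show that every semilinear subset of the Parikh image of such a system has
witnesses within one bounded language (Th.~\ref{th:lang}). If the whole image
is semilinear, the language is therefore Parikh-bounded. For valence automata
over graph monoids this gives a dichotomy: semilinearity implies
Parikh-boundedness precisely for the storage mechanisms that are not
Turing-complete.

\smallskip\noindent
{\bf Exact analysis of programs with counters and procedures.}
For recursive programs without zero tests, every semilinear part of the
reachability relation is realized within one bounded language
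(Th.~\ref{th:machine}). The iteration of \cite{GMM} can still diverge on a
semilinear instance if its bounded languages are chosen badly. We give a
modification that reaches the reachability set if and only if that set is
semilinear. For the same programs, Newton's iteration attains each semilinear
procedure summary in finitely many steps, and the result on semilinear parts
extends to several recursive threads under a context bound. We do not address
the problem of deciding semilinearity.

\smallskip\noindent
{\bf Related Work.}
Parikh-boundedness of context-free languages goes back to \cite{LL79,BL81}; the
direct construction is from \cite{GMM}. Without recursion, a system whose
reachability set is attained along a bounded language is called
\emph{flattable}, and this property characterizes the success of loop
acceleration \cite{BFLS05}. Leroux \cite{Ler13} proved that semilinear vector
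addition systems are flattable. Guttenberg \cite{Gut24} extended the theorem to
nested zero tests, a model closely related to control by grammars of finite
index \cite{AG11}. To our knowledge, the case of unrestricted recursion was
open. Both proofs first show that reachability sets are \emph{almost
semilinear}, which requires certain cones to be definable by rational linear
inequalities (see also \cite{GRE23}). Our proof does not use this property, and
it can fail under our hypotheses (Ex.~\ref{ex:irrational}).

The orders on runs that we use are not new. They are due to Jan\v{c}ar
\cite{Jan90} for Petri nets, to Leroux, Praveen, Schnoebelen and Sutre
\cite{LPSS19} for pushdown VASS, and to Bizi\`ere, Leroux and Sutre
\cite{BLS26a} for branching VASS. Our numerical form of amalgamation is a
one-sided version of the one in \cite{BLS26a,BLS26b}, and it generalizes the
slices of Eilenberg and Sch\"utzenberger \cite{ES69}. Angluin, Aspnes and
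Eisenstat \cite{AAE06} used pumping to exclude irrational separating
hyperplanes when they proved that population protocols compute semilinear
predicates. Lemma~\ref{lem:direction} below is in the same spirit. Finally,
Guttenberg, Keskin and Meyer \cite{GKM} proved that reachability in pushdown
VASS is decidable. We use their theorem only to detect that our iteration has
converged.

\section{Preliminaries}

Following \cite{GMM}, we call $w_1^*\cdots w_k^*$ an \emph{elementary bounded
language}, and its subsets \emph{bounded}. A finite product of elementary
bounded languages is elementary bounded and contains each of its factors. A
homomorphic image of an elementary bounded language is elementary bounded. The
Parikh map $\Pi\colon\Sigma^*\to\nats^{|\Sigma|}$ counts the occurrences of each
letter. A language $L$ is \emph{Parikh-bounded} if $\Pi(L\cap B)=\Pi(L)$ for
some elementary bounded $B$. We write CFL for context-free language.

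\smallskip\noindent
{\bf Semilinear Sets.}
Let $A$ be a finitely generated abelian group. For $F\subseteq A$, let $\nats F$
and $\ints F$ be the submonoid and the subgroup generated by $F$. A set
$b+\nats F$ with $F$ finite is \emph{linear}, and a finite union of linear sets
is \emph{semilinear}. In $\ints^p$, the semilinear sets are effectively the
Presburger definable sets \cite{GS66,ES69}. In particular they are closed under
difference, and inclusion between them is decidable. A language is
\emph{semilinear} if its Parikh image is. For a relation $\Phi$ we write
$\Phi[Y]=\{s\mid \exists y\in Y\colon (y,s)\in\Phi\}$.

\smallskip\noindent
{\bf Cones and Directions.}
For $Q\subseteq\reals^k$, let $\cone(Q)$ be the set of finite combinations of
elements of $Q$ with non-negative real coefficients. The set of
\emph{directions} of $X\subseteq\ints^k$ is
\[
 \dir(X)=\bigcap_{n\geq1}\overline{\{x/\|x\| \mid x\in X,\ \|x\|\geq n\}}\enspace .
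\]
It is a closed subset of the unit sphere, it grows with $X$, and by compactness
it is non-empty when $X$ is infinite. Finitely generated cones are closed, so
\begin{equation}\label{eq:dir}
 \dir\Bigl(\,\bigcup_{j=1}^n (b_j+\nats F_j)\Bigr)\subseteq\bigcup_{j=1}^n\cone(F_j)
 \qquad\text{for finite sets $F_j$.}
\end{equation}
We use Kronecker's theorem in the following form \cite[Ch.~XXIII]{HW}. If
$\alpha_1,\ldots,\alpha_m,1$ are linearly independent over $\rats$, then for
every $N$ the points $(n\alpha_1,\ldots,n\alpha_m)$, for integers $n\geq N$, are
dense modulo $\ints^m$.

\smallskip\noindent
{\bf Well-Quasi-Orders.}
A quasi-order $\preceq$ is a \emph{well-quasi-order} (wqo) if every infinite
sequence $x_0,x_1,\ldots$ has $x_i\preceq x_j$ for some $i<j$. Every subset $U$
of a wqo has a \emph{finite basis}: a finite subset of $U$ such that each
element of $U$ is above one of its members. Restrictions, finite products and
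finite disjoint unions of wqos are wqos. In particular $(\nats^p,\leq)$ is a
wqo. By Kruskal's theorem \cite{Kru60}, finite ordered trees with labels in a
wqo are well-quasi-ordered by homeomorphic embedding.

\smallskip\noindent
{\bf Amalgamation Languages.}
We recall the part of the definition in \cite[Sect.~3.1]{ASSZ} that we need. A
\emph{concatenative amalgamation system} has a set $R$ of runs. Each run $\rho$
has a word $w(\rho)$ with a fixed decomposition $u_1\cdots u_n$, where
$u_j\in\Sigma\cup\{\varepsilon\}$. Certain subword embeddings between
decompositions are declared admissible, and $\rho\preceq\sigma$ means that there
is an admissible embedding of $\rho$ into $\sigma$. Such an embedding gives a
factorization $w(\sigma)=g_0u_1g_1\cdots u_ng_n$, whose factors $g_j$ are its
\emph{gaps}. The axioms ensure the following.
\begin{enumerate}
\item[(C1)] The relation $\preceq$ is a wqo.
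\item[(C2)] If $\rho$ embeds admissibly into $\sigma$ with gaps $g_j$ and into
$\tau$ with gaps $g'_j$, then it embeds admissibly into some
$\upsilon\succeq\sigma,\tau$ in such a way that, for each $j$, the $j$-th gap is
$g_jg'_j$ or $g'_jg_j$.
\end{enumerate}
We call $w(R)$ an \emph{amalgamation language}. The system is \emph{effective}
if its runs can be enumerated and its decompositions and admissible embeddings
can be computed. CFLs and the reachability languages of VASS, of VASS with
nested zero tests, and of pushdown VASS all have effective systems \cite{ASSZ}.

\smallskip\noindent
{\bf Recursive Counter Machines.}
A \emph{counter machine} of dimension $d$ has a finite set $\Sigma$ of
transitions. Each $t\in\Sigma$ denotes a relation
$\sem{t}\subseteq\nats^d\times\nats^d$ obtained by composing increments,
decrements and zero tests. We extend $\sem{\cdot}$ to words by composition from
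left to right, and to languages by union. The control flow, including locations
and procedure calls, is given by a CFL $L\subseteq\Sigma^*$. The
\emph{reachability set} from $D\subseteq\nats^d$ is $\post(L,D)=\sem{L}[D]$. The
machine is \emph{test-free} if it has no zero tests. In that case each word $w$
has computable vectors $a_w\in\ints^d$ and $g_w\in\nats^d$ with
\begin{equation}\label{eq:word}
 \sem{w}=\{(x,x+a_w)\mid x\geq g_w\}\enspace .
\end{equation}
Test-free machines with context-free control are the grammar presentation of
pushdown VASS \cite{LPSS19}.

\smallskip\noindent
{\bf Proof Plan.}
We have two main results.

\begin{theorem}\label{th:lang}
Let $L\subseteq\Sigma^*$ be an amalgamation language, $h\colon\Sigma^*\to\ints^p$
a monoid homomorphism, and $S\subseteq h(L)$ a semilinear set. Then
$S\subseteq h(L\cap B)$ for some elementary bounded $B$, which is computable if
$L$ is given by an effective system. In particular, every semilinear
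amalgamation language is Parikh-bounded.
\end{theorem}

\begin{theorem}\label{th:machine}
Let $L$ be a CFL over the transitions of a test-free counter machine of
dimension $d$.
\begin{enumerate}
\item Given semilinear sets $\Phi\subseteq\ints^{2d}\times\ints^q$ and
$S\subseteq\Phi[\sem{L}]$, one can compute an elementary bounded $B$ with
$S\subseteq\Phi[\sem{L\cap B}]$.
\item Let $D\subseteq\nats^d$ be semilinear. Then $\post(L,D)$ is semilinear if
and only if it equals $\post(L\cap B,D)$ for some elementary bounded $B$.
Likewise, $\sem{L}$ is semilinear if and only if it equals $\sem{L\cap B}$ for
some such $B$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:cover} forgets words and proves the covering theorem. The
proof removes the directions of $S$ one at a time, by induction on the rank of
the ambient group, and concludes by compactness of the sphere.
Section~\ref{sec:bounded} turns a cover into a bounded language, first for
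amalgamation systems and then for derivation trees.
Section~\ref{sec:applications} treats programs.

\section{Covering a Semilinear Set by Pumping}\label{sec:cover}

\begin{definition}
An \emph{additive system} over a finitely generated abelian group $A$ is a
triple $(R,\preceq,\mu)$, where $\preceq$ is a wqo on a set $R$ of \emph{runs}
and $\mu\colon R\to A$ satisfies the following condition.
\begin{enumerate}
\item[\rm(A)] If $\rho\preceq\sigma$ and $\rho\preceq\tau$, then some run
$\upsilon\succeq\sigma$ has $\mu(\upsilon)=\mu(\sigma)+\mu(\tau)-\mu(\rho)$.
\end{enumerate}
We call $\mu(\rho)$ the \emph{value} of $\rho$ and
$P_\rho=\{\mu(\tau)-\mu(\rho)\mid\rho\preceq\tau\}$ its set of \emph{periods}. A
\emph{pumped set} is a finite union of sets $\mu(\rho)+\nats F$, where
$\rho\in R$ and $F\subseteq P_\rho$ is finite.
\end{definition}

\begin{lemma}\label{lem:periods}
In an additive system, $\rho\preceq\sigma$ implies $P_\rho\subseteq P_\sigma$.
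Each $P_\rho$ is a submonoid of $A$, and each pumped set is a semilinear subset
of $\mu(R)$.
\end{lemma}
\begin{proof}
The first claim restates (A). Clearly $0\in P_\rho$. Let $f,f'\in P_\rho$, and
let $\sigma\succeq\rho$ have value $\mu(\rho)+f$. Since $f'\in P_\sigma$, some
run above $\sigma$ has value $\mu(\rho)+f+f'$, so $f+f'\in P_\rho$. Hence
$\mu(\rho)+\nats F\subseteq\mu(\rho)+P_\rho\subseteq\mu(R)$ for
$F\subseteq P_\rho$.
\qed
\end{proof}

\begin{theorem}\label{th:cover}
In an additive system $(R,\preceq,\mu)$, every semilinear subset of $\mu(R)$ is
contained in a pumped set.
\end{theorem}

A finite basis of $R$ already presents $\mu(R)$ as a finite union of translated
monoids $\mu(\rho)+P_\rho$. The difficulty is that these monoids need not be
finitely generated. For instance, $\nats^2$ is the union of the monoids defined
by $y\leq\sqrt2x$ and by $y\geq\sqrt2x$. Finitely many linear sets, each inside
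one of the two, always miss the direction of slope $\sqrt2$. Nor can we proceed
by showing that irrational boundaries never occur.

\begin{example}\label{ex:irrational}
For $(x,y)\in\nats^2$, put $h=y-\sqrt2x$ and $s=h^2-x$. Let $R$ consist of the
points with $h,s\geq0$, and let $\mu$ be the identity. Let
$(x,y)\preceq(x',y')$ if the points are equal, or if $x\leq x'$, $h+1\leq h'$
and $\lfloor s\rfloor\leq\lfloor s'\rfloor$. Only finitely many points of $R$
have $h$ below a given bound, so this is a wqo. If $\rho$ is strictly below
$\rho_1$ and $\rho_2$, then the three parameters of $\rho_1+\rho_2-\rho$ are
\begin{gather*}
 x_1+x_2-x\geq x_1,\qquad h_1+h_2-h\geq h_1+1,\\
 s_1+s_2-s+2(h_1-h)(h_2-h)\geq s_1\enspace .
\end{gather*}
Thus (A) holds. The set $\dir(R)$ is an arc with an endpoint of slope $\sqrt2$.
So $R$ is not almost semilinear in the sense of \cite{Ler13,GRE23}: the
directions of such a set are the unit vectors of a finite union of rational
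polyhedral cones.
\qed
\end{example}

\subsection{Pumping in a Prescribed Direction}

Fix a non-zero $v\in\reals^k$. A subspace of $\reals^k$ is \emph{rational} if it
is spanned by rational vectors. Intersections of rational subspaces are
rational, so there is a least rational subspace $V$ containing $v$. Let
$r=\dim V\geq1$. A \emph{frame} for $v$ is a basis $G\subseteq\ints^k$ of $V$ in
which all coordinates of $v$ are positive.

\begin{lemma}\label{lem:frame}
Let $Q_1,\ldots,Q_s$ be submonoids of $\ints^k$ with $v\in\cone(Q_j)$ for every
$j$. Then $Q_1\cap\cdots\cap Q_s$ contains a frame for $v$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, $v$ is a combination with positive coefficients of
some linearly independent elements of $Q_j$. Let $O_j$ be the set of all
combinations of these elements with positive coefficients. It is open in their
span, which is rational and therefore contains $V$. A rational point of $O_j$
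has rational coefficients, so a positive integer multiple of it lies in $Q_j$.

The set $O=V\cap O_1\cap\cdots\cap O_s$ is an open neighborhood of $v$ in $V$.
Complete $v$ to a basis $v,u_1,\ldots,u_{r-1}$ of $V$. For small $\delta>0$, the
$r$ vectors
\[
 v+\delta u_1,\ \ldots,\ v+\delta u_{r-1},\ v-\delta(u_1+\cdots+u_{r-1})
\]
lie in $O$ and form a basis of $V$ in which $v$ has positive coordinates. These
properties survive small perturbations within $V$, so we may replace the vectors
by rational ones. Multiplying them by a suitable positive integer puts them in
every $Q_j$.
\qed
\end{proof}

The next lemma is the central step. It shows that a wqo cannot split a cone of
lattice points along an irrational direction.

\begin{lemma}\label{lem:direction}
Let $(R,\preceq,\mu)$ be an additive system over $\ints^k$, let $G$ be a frame
for $v$, and suppose that $x+\nats G\subseteq\mu(R)$. Then some run $\rho$
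satisfies $\mu(\rho)\in x+\nats G$ and $v\in\cone(P_\rho)$.
\end{lemma}
\begin{proof}
Write $G=\{g_1,\ldots,g_r\}$, and let $\gamma\colon\reals^r\to V$ be the
isomorphism $\gamma(z)=\sum_i z_ig_i$. After rescaling $v$ we have
$v=\gamma(\alpha)$, where $\alpha=(\alpha_1,\ldots,\alpha_{r-1},1)$ has positive
entries. These entries are linearly independent over $\rats$, since otherwise
$v$ would lie in a smaller rational subspace.

For each $n\in\nats^r$, choose a run $\rho_n$ of value $x+\gamma(n)$. Write
$n\sqsubseteq n'$ if $n\leq n'$ and $\rho_n\preceq\rho_{n'}$. This is a wqo on
$\nats^r$. Put $D_n=\{n'-n\mid n\sqsubseteq n'\}\subseteq\nats^r$. Since
$\gamma(D_n)\subseteq P_{\rho_n}$, it suffices to find $n$ with
$\alpha\in\cone(D_n)$. If $r=1$, the wqo gives $n<n'$ with $n\sqsubseteq n'$, and
we are done.

Let $r\geq2$, and project along $\alpha$ by the map
\[
 \pi\colon\reals^r\to\reals^{r-1},\qquad
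 \pi(z)=(z_1-\alpha_1z_r,\ \ldots,\ z_{r-1}-\alpha_{r-1}z_r)\enspace .
\]
By Kronecker's theorem, each open ball in $\reals^{r-1}$ contains points
$\pi(z)$ with $z\in\ints^r$ and $z_r$ arbitrarily large. When $z_r$ is large
enough, the other entries of $z$ are positive as well, because the $\alpha_i$
are positive. Hence $\pi(\nats^r)$ is dense.

We claim that $\cone(\pi(D_n))=\reals^{r-1}$ for some $n$. Suppose not. A convex
cone other than the whole space lies in a closed half-space through the origin.
So each $n$ has a non-zero linear form $\ell_n$ on $\reals^{r-1}$ such that
\begin{equation}\label{eq:half}
 n\sqsubseteq n'\quad\text{implies}\quad \ell_n(\pi(n'))\geq\ell_n(\pi(n))\enspace .
\end{equation}
We build non-empty open sets $O_0\supseteq O_1\supseteq\cdots$, starting with
$O_0=\reals^{r-1}$. Given $O_i$, use density to pick $n_i\in\nats^r$ with
$\pi(n_i)\in O_i$, and set
\[
 O_{i+1}=\{y\in O_i\mid \ell_{n_i}(y)<\ell_{n_i}(\pi(n_i))\}\enspace .
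\]
This set is open. It is non-empty because $O_i$ is a neighborhood of $\pi(n_i)$
and $\ell_{n_i}\neq0$. For $i<j$ we have $\pi(n_j)\in O_{i+1}$, so
$n_i\not\sqsubseteq n_j$ by \eqref{eq:half}. This is impossible in a wqo, which
proves the claim.

Take $n$ as in the claim and any non-zero $y\in\reals^{r-1}$. There are
$a,b\in\cone(D_n)$ with $\pi(a)=y$ and $\pi(b)=-y$. Both are non-zero and have
non-negative entries, so the same holds for $a+b$. Since $a+b$ lies in
$\ker\pi=\reals\alpha$, it is a positive multiple of $\alpha$. Thus
$\alpha\in\cone(D_n)$.
\qed
\end{proof}

\subsection{From Directions to a Finite Cover}

\begin{lemma}\label{lem:remove}
Let $k\geq1$, and assume Th.~\ref{th:cover} for all groups of rank less than
$k$. Let $(R,\preceq,\mu)$ be an additive system over $\ints^k$, let
$S\subseteq\mu(R)$ be linear, and let $v\in\reals^k$ be a unit vector. Then
$v\notin\dir(S\setminus T)$ for some pumped set $T$.
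\end{lemma}
\begin{proof}
Write $S=b+Q$ with $Q$ a finitely generated monoid. If $v\notin\cone(Q)$, then
$T=\emptyset$ works by \eqref{eq:dir}. Assume $v\in\cone(Q)$, and let
\[
 R_v=\{\rho\in R\mid v\in\cone(P_\rho)\}\enspace .
\]
By Lem.~\ref{lem:periods} this set is upward closed. Let
$\rho_1,\ldots,\rho_s$ be a finite basis of it. Lemma~\ref{lem:frame} gives a
frame $G\subseteq Q\cap P_{\rho_1}\cap\cdots\cap P_{\rho_s}$ for $v$. By
Lem.~\ref{lem:periods} again,
\begin{equation}\label{eq:uniform}
 G\subseteq P_\rho\quad\text{for every }\rho\in R_v\enspace .
\end{equation}

Let $\eta\colon\ints^k\to\ints^k/\ints G$ be the quotient map. The quotient has
rank less than $k$. Since $R_v$ is upward closed, $(R_v,\preceq,\eta\circ\mu)$ is
an additive system, in which the set of periods of $\rho$ is $\eta(P_\rho)$. For
$x\in S$ we have $x+\nats G\subseteq S\subseteq\mu(R)$, so
Lem.~\ref{lem:direction} gives $\rho\in R_v$ with $\eta(\mu(\rho))=\eta(x)$.
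Thus the linear set $\eta(S)$ consists of values of the new system. By
assumption there are $\sigma_1,\ldots,\sigma_m\in R_v$ and finite sets
$F_i\subseteq P_{\sigma_i}$ with
$\eta(S)\subseteq\bigcup_i\eta(\mu(\sigma_i)+\nats F_i)$. Define
\[
 T=\bigcup_{i=1}^m\bigl(\mu(\sigma_i)+\nats(F_i\cup G)\bigr)\enspace .
\]
This is a pumped set by \eqref{eq:uniform}, and
\begin{equation}\label{eq:lift}
 \text{for every $x\in S$ there is $y\in x+\ints G$ with }y+\nats G\subseteq T\enspace .
\end{equation}

Suppose that $v\in\dir(S\setminus T)$. The set $S\setminus T$ is semilinear, so
by \eqref{eq:dir} it contains a linear set $x+Q'$ with $v\in\cone(Q')$.
Lemma~\ref{lem:frame} gives a frame $H\subseteq Q'\cap\nats G$ for $v$. Let $u$
be the sum of the elements of $H$. In the basis $G$, these elements have
non-negative integer coordinates. No coordinate vanishes on all of them, because
$H$ and $G$ span the same space. So all coordinates of $u$ are positive. Take
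$y$ for $x$ as in \eqref{eq:lift}. For large $n$ we have $x-y+nu\in\nats G$, and
hence $x+nu\in T$. But $x+nu\in x+Q'\subseteq S\setminus T$, a contradiction.
\qed
\end{proof}

\begin{proof}[of Th.~\ref{th:cover}]
Pumped sets are closed under finite unions, so it suffices to cover a linear set
$S\subseteq\mu(R)$. Every finite subset of $\mu(R)$ is pumped. We use induction
on the rank $k$ of $A$. If $k=0$, then $S$ is finite.

Let $k\geq1$, and suppose first that $A=\ints^k$. For each unit vector $v$, let
$T_v$ be given by Lem.~\ref{lem:remove}. The closed sets $\dir(S\setminus T_v)$
have empty intersection. The sphere is compact, so finitely many of them, say
those for $v_1,\ldots,v_n$, already have empty intersection. For
$T=T_{v_1}\cup\cdots\cup T_{v_n}$ we obtain $\dir(S\setminus T)=\emptyset$.
Hence $S\setminus T$ is finite, and $T\cup(S\setminus T)$ is a pumped set
containing $S$.

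In general $A\cong\ints^k\times C$, where $C$ has finite order $m$. A linear set
$b+\nats\{f_1,\ldots,f_n\}$ is the union of the sets
$b+\sum_i a_if_i+\nats\{mf_1,\ldots,mf_n\}$ with $0\leq a_i<m$. We may therefore
assume that $S=S'\times\{c\}$ with $S'\subseteq\ints^k$ linear. Keep the runs
whose value has second component $c$, and value them by the first component.
They form an additive system over $\ints^k$, in which $S'$ is covered by a
pumped set. If $f$ is a period of $\rho$ in that system, then
$(f,0)\in P_\rho$. So the cover of $S'$ gives a cover of $S$.
\qed
\end{proof}

In applications, the set to be covered often records only part of the value of a
run. The following form of the theorem allows for this. Call a subset of
$\ints^p$ \emph{additive} if it is the set of values of an additive system.

\begin{proposition}\label{prop:witness}
Let $(R,\preceq,\mu)$ be an additive system over $\ints^p$, and let
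$\Phi\subseteq\ints^p\times\ints^q$ be semilinear. Then $\Phi[\mu(R)]$ is
additive, and each of its semilinear subsets is contained in $\Phi[T]$ for some
pumped set $T$ of $(R,\preceq,\mu)$.
\end{proposition}
\begin{proof}
Write $\Phi$ as a finite union of sets
$\{(\varphi_j(n),\psi_j(n))\mid n\in\nats^{m_j}\}$ with integer affine maps
$\varphi_j,\psi_j$. As new runs take the triples $(j,\rho,n)$ with
$\mu(\rho)=\varphi_j(n)$. Order them by the product of $=$, $\preceq$ and
$\leq$, and give $(j,\rho,n)$ the value $\psi_j(n)$. If $(j,\sigma,n')$ and
$(j,\tau,n'')$ lie above $(j,\rho,n)$, then $(j,\upsilon,n'+n''-n)$ witnesses
(A), where $\upsilon$ comes from (A) in $R$. So this is an additive system, and
its set of values is $\Phi[\mu(R)]$.

Apply Th.~\ref{th:cover} to it. Each linear set of the resulting cover is given
by a triple $(j,\rho,n)$ and finitely many triples $(j,\sigma_i,n_i)$ above it.
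Its elements are the vectors $\psi_j(z)$ with
$z=n+\sum_ic_i(n_i-n)\in\nats^{m_j}$ and $c_i\in\nats$. For such $z$,
\[
 \varphi_j(z)=\mu(\rho)+\sum_ic_i\bigl(\mu(\sigma_i)-\mu(\rho)\bigr)\enspace .
\]
So we can take for $T$ the union of the corresponding sets
$\mu(\rho)+\nats\{\mu(\sigma_i)-\mu(\rho)\}_i$.
\qed
\end{proof}

\begin{corollary}\label{cor:additive}
\begin{enumerate}
\item A set $X\subseteq\nats^p$ is semilinear if and only if both $X$ and
$\nats^p\setminus X$ are additive.
\item An additive relation $X\subseteq\nats^p\times\nats^q$ with semilinear
domain contains the graph of a Presburger definable function on that domain.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Semilinear sets are additive, by Prop.~\ref{prop:witness} applied to a system
with one run. Conversely, the disjoint union of systems for $X$ and
$\nats^p\setminus X$ has the set of values $\nats^p$. Cover $\nats^p$ by
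Th.~\ref{th:cover}. Each linear set of the cover comes from one of the two
systems, and $X$ is the union of those that come from the first.

(2) By Prop.~\ref{prop:witness}, some semilinear $T\subseteq X$ has the same
domain as $X$. Map $x$ to the lexicographically least $y$ with $(x,y)\in T$.
\qed
\end{proof}

\section{Constructing a Bounded Set of Witnesses}\label{sec:bounded}

It remains to realize pumped sets by runs of a restricted shape.

\smallskip\noindent
{\bf Amalgamation Languages.}
Condition (C2) does not fix the order in which gaps are concatenated. A
symmetric bounded expression accommodates every outcome.

\begin{proof}[of Th.~\ref{th:lang}]
Put $\mu(\rho)=h(w(\rho))$. By (C1) and (C2), $(R,\preceq,\mu)$ is an additive
system, so $S$ is contained in a pumped set. It suffices to treat each of its
linear sets separately and to take the product of the resulting languages.

Let the linear set be given by a run $\rho$, with decomposition $u_1\cdots u_n$,
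and by runs $\sigma_1,\ldots,\sigma_m\succeq\rho$. Fix an admissible embedding of
$\rho$ into each $\sigma_i$, with gaps $g_{0,i},\ldots,g_{n,i}$. Define
\[
 B_j=g_{j,m}^*\cdots g_{j,1}^*\;g_{j,1}^*\cdots g_{j,m}^*
 \qquad\text{and}\qquad
 B=B_0\,u_1^*\,B_1\cdots u_n^*\,B_n\enspace .
\]
Given $c\in\nats^m$, we need a run of value
$\mu(\rho)+\sum_ic_i(\mu(\sigma_i)-\mu(\rho))$ whose word is in $B$. For $c=0$
take $\rho$. Otherwise, list $c_1$ copies of $\sigma_1$, then $c_2$ copies of
$\sigma_2$, and so on. Start with the first run of the list, and use (C2) to
amalgamate the others with it over $\rho$, one at a time. A step that uses
$\sigma_i$ attaches $g_{j,i}$ to the left or right end of the $j$-th gap. The
indices $i$ never decrease, so the final $j$-th gap lies in $B_j$. The final run
has the required value, and its word is in $B$.

For an effective system, enumerate the finite lists of runs and embeddings that
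describe pumped sets. Stop at the first pumped set that contains $S$, and build
$B$ as above. For the last claim of the theorem, take $h=\Pi$ and $S=\Pi(L)$.
\qed
\end{proof}

The next consequence does not need an emptiness test for the model.

\begin{corollary}
Given an effective amalgamation system for $L$, a membership algorithm for $L$,
and a semilinear set $S\subseteq\nats^{|\Sigma|}$, it is decidable whether
$S\subseteq\Pi(L)$.
\end{corollary}
\begin{proof}
Search for a pumped set containing $S$. In parallel, search for $s\in S$ such
that none of the finitely many words with Parikh image $s$ is in $L$. Exactly
one search succeeds.
\qed
\end{proof}

Valence automata over graph monoids describe storage mechanisms by finite
graphs. They include stacks, counters over $\nats$ or $\ints$, and nested
combinations of these. For each graph, either the automata accept all
recursively enumerable languages, in which case we call the graph
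\emph{Turing-complete}, or they accept only amalgamation languages (see
\cite[Sect.~5]{ASSZ} and \cite{Zet21}).

\begin{corollary}
All semilinear languages of valence automata over a finite graph $\Gamma$ are
Parikh-bounded if and only if $\Gamma$ is not Turing-complete.
\end{corollary}
\begin{proof}
One direction is Th.~\ref{th:lang}. For the other, take the prefixes of even
length of the Thue--Morse word. They form a recursive language with Parikh image
$\{(n,n)\mid n\in\nats\}$. They contain no non-empty cube, so each elementary
bounded language contains only finitely many of them.
\qed
\end{proof}

\noindent
{\bf Derivation Trees.}
For programs we also want to control the shape of the call tree. We therefore
give a direct construction, which treats pushdown and branching VASS together.
The order and the amalgamation step are those of \cite{LPSS19,BLS26a}. We include
the proofs because we need to track the inserted contexts.

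A \emph{vector grammar} of dimension $e$ has finitely many variables and rules.
A rule $r$ has a type $X_0\to X_1\cdots X_n$ with $n\geq0$, and a constraint
$\Delta_r\subseteq(\nats^e)^{n+1}$. The constraint is a finite conjunction of
integer affine equations and of constant lower bounds on single coordinates.
Thus
\begin{equation}\label{eq:para}
 z,z',z''\in\Delta_r\ \text{ and }\ z\leq z''\quad\text{imply}\quad
 z'+z''-z\in\Delta_r\enspace .
\end{equation}
A \emph{derivation} is a finite ordered tree labeled by rules in accordance with
their types. A \emph{context} is defined likewise, except that one leaf, the
\emph{hole}, is labeled by a variable. A \emph{loop} at $X$ is a context whose
root and hole both have variable $X$; it may consist of the hole alone. The
product $\ell'\ell$ of two loops at $X$ puts $\ell$ into the hole of $\ell'$.

A \emph{run} is a derivation with a vector of $\nats^e$ at each node, such that
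the vectors of each node and of its children satisfy the constraint of its rule.
Its value $\mu(\rho)$ is the vector at the root. \emph{Run contexts} are defined
in the same way, with no constraint for the hole. The grammar is
\emph{monotone} if, for every run context $C$ and every $z\in\nats^e$, one can
add non-negative vectors to the nodes of $C$, adding exactly $z$ at the root and
at the hole, so as to obtain a run context $C^{+z}$.

Define $\rho\preceq\sigma$ by induction on $\rho$. We require that the two runs
have the same root variable, that $\mu(\rho)\leq\mu(\sigma)$, and that
$\sigma=C[\sigma']$ for a run context $C$ and a run $\sigma'$ such that
\begin{itemize}
\item $\sigma'$ has the same root rule as $\rho$, and $\mu(\rho)\leq\mu(\sigma')$;
\item the immediate subruns satisfy $\rho_i\preceq\sigma'_i$ for every $i$.
\end{itemize}
Unfolding the definition assigns to each node $\xi$ of $\rho$ a loop $\ell_\xi$,
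namely the context underlying the corresponding $C$. The derivation of $\sigma$
arises from that of $\rho$ by inserting $\ell_\xi$ above each $\xi$. We say that
$\rho\preceq\sigma$ \emph{via} $(\ell_\xi)$.

\begin{lemma}\label{lem:trees}
In a monotone vector grammar, $\preceq$ is a wqo on runs. If
$\rho\preceq\sigma$ via $(\ell_\xi)$ and $\rho\preceq\tau$ via $(\ell'_\xi)$,
then there is a run $\upsilon\succeq\sigma$ of value
$\mu(\sigma)+\mu(\tau)-\mu(\rho)$ such that $\rho\preceq\upsilon$ via
$(\ell'_\xi\ell_\xi)$.
\end{lemma}
\begin{proof}
Decorate each node with its rule, its vector and the vectors of its children.
Compare decorations by equality of rules and by $\leq$ on vectors. Equal rules
have equal arities. By induction, $\rho\preceq\sigma$ therefore holds exactly
when the root variables agree, $\mu(\rho)\leq\mu(\sigma)$, and the decorated
tree of $\rho$ embeds homeomorphically into that of $\sigma$. By Kruskal's
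theorem, $\preceq$ is a wqo.

We prove the second claim by induction on $\rho$. Write $\sigma=C[\sigma']$ and
$\tau=E[\tau']$ as in the definition, and put $x=\mu(\rho)$. Let
$\sigma,\sigma',\tau,\tau'$ have values $x+s$, $x+s'$, $x+t$, $x+t'$
respectively, where $s,s',t,t'\in\nats^e$. The induction hypothesis for
$\rho_i,\sigma'_i,\tau'_i$ gives runs $\upsilon_i$. Join them under a node that
has the root rule of $\rho$ and the vector $x+s'+t'$. By \eqref{eq:para} the
result $\upsilon'$ is a run, and $\sigma'\preceq\upsilon'$.

The run context $C^{+t'}$ has $x+s'+t'$ at its hole and $x+s+t'$ at its root.
The run context $E^{+s}$ has $x+s+t'$ at its hole and $x+s+t$ at its root. Hence
\[
 \upsilon=E^{+s}\bigl[C^{+t'}[\upsilon']\bigr]
\]
is a run of the required value, and $\rho\preceq\upsilon$ via
$(\ell'_\xi\ell_\xi)$. Every run is below each run that has the same derivation
and nodewise larger or equal vectors. Climbing from the hole of $C$ to its root,
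we thus obtain $\sigma\preceq C^{+t'}[\upsilon']$. The latter is a subrun of
$\upsilon$, the root variables agree, and $\mu(\sigma)\leq\mu(\upsilon)$. So
$\sigma\preceq\upsilon$.
\qed
\end{proof}

A \emph{flat scheme} consists of a derivation $\theta$, a number $m$, and loops
$\ell_{\xi,1},\ldots,\ell_{\xi,m}$ at the variable of each node $\xi$ of
$\theta$. Its \emph{instance} for $c\in\nats^m$ is the derivation obtained by
inserting $\ell_{\xi,m}^{c_m}\cdots\ell_{\xi,1}^{c_1}$ above each $\xi$.

\begin{proposition}\label{prop:schemes}
Let $X$ be a variable of a monotone vector grammar, and let $Y$ be the set of
values of the runs with root variable $X$. Given semilinear sets $\Phi$ and
$S\subseteq\Phi[Y]$, one can compute finitely many flat schemes with root
variable $X$ such that $S\subseteq\Phi[Y']$, where $Y'$ is the set of values of
the runs whose derivations are instances of these schemes.
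\end{proposition}
\begin{proof}
By Lem.~\ref{lem:trees}, the runs with root variable $X$ form an additive
system. By Prop.~\ref{prop:witness}, $S\subseteq\Phi[T]$ for a pumped set $T$. We
can find one by enumeration, since $\preceq$ and this inclusion are decidable.
Each linear set of $T$ is given by runs $\rho$ and $\sigma_1,\ldots,\sigma_m$,
where $\rho\preceq\sigma_i$ via some $(\ell_{\xi,i})$. The derivation of $\rho$
and these loops form a flat scheme. Start from $\rho$ and apply
Lem.~\ref{lem:trees} $c_1$ times with $\tau=\sigma_1$, then $c_2$ times with
$\tau=\sigma_2$, and so on. This gives a run of value
$\mu(\rho)+\sum_ic_i(\mu(\sigma_i)-\mu(\rho))$ whose derivation is the instance
for $c$. Hence $T\subseteq Y'$.
\qed
\end{proof}

A branching VASS is a vector grammar whose constraints have the form
$x_0=a_r+x_1+\cdots+x_n$. It is monotone: add $z$ along the path from the root
to the hole. So each semilinear subset of its reachability set is realized by
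finitely many flat schemes. For this model, \cite{BLS26a} already shows that
semilinear reachability sets are computable, by relating branching VASS to plain
VASS.

\section{Applications}\label{sec:applications}

We first prove Th.~\ref{th:machine} and draw its algorithmic consequences. We
then add threads, and finally examine the hypotheses.

\subsection{Recursive Counter Machines}

The easy direction of Th.~\ref{th:machine} is known \cite{GMM}. We recall the
argument for later use.

\begin{lemma}\label{lem:easy}
For a test-free machine, a CFL $L$ and an elementary bounded language $B$, the
relation $\sem{L\cap B}$ is effectively semilinear.
\end{lemma}
\begin{proof}
Let $B=w_1^*\cdots w_k^*$, and let $f$ map fresh letters $b_i$ to $w_i$. The set
of $c\in\nats^k$ with $w_1^{c_1}\cdots w_k^{c_k}\in L$ is the Parikh image of the
CFL $f^{-1}(L)\cap b_1^*\cdots b_k^*$, so it is effectively semilinear. By
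\eqref{eq:word} and convexity, $(x,y)\in\sem{w^n}$ is equivalent to
\[
 y=x+na_w\ \land\ \bigl(n=0\ \lor\ (x\geq g_w\land x+(n-1)a_w\geq g_w)\bigr)\enspace .
\]
Combining these formulas defines $\sem{L\cap B}$ in Presburger arithmetic.
\qed
\end{proof}

\begin{proof}[of Th.~\ref{th:machine}]
Let $L$ be generated from the variable $X$ of a context-free grammar. We turn
the grammar into a vector grammar of dimension $2d$. The vector $(x,y)$ of a node
records the counters before and after the word derived from that node. A
production $X_0\to u_0X_1u_1\cdots X_nu_n$ with $n\geq1$ receives the constraint
\[
 (x_0,x_1)\in\sem{u_0},\qquad (y_i,x_{i+1})\in\sem{u_i}\ \ (1\leq i<n),\qquad
 (y_n,y_0)\in\sem{u_n}\enspace .
\]
For $n=0$ the constraint is $(x_0,y_0)\in\sem{u_0}$. By \eqref{eq:word} these
constraints have the permitted form. The values of the runs with root variable
$X$ are exactly the pairs in $\sem{L}$.

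To check monotonicity, take a run context and $z=(z',z'')\in\nats^{2d}$. Add
$(z',z'')$ to the nodes on the path from the root to the hole, $(z',z')$ to the
nodes to its left, and $(z'',z'')$ to the nodes to its right. In each pair that
occurs in a constraint, both sides grow by the same non-negative vector. So the
constraints still hold.

Apply Prop.~\ref{prop:schemes}. If a loop $\ell$ derives $uX'u'$ from $X'$, then
$\ell^c$ derives $u^cX'(u')^c$. By induction on the derivation $\theta$ of a flat
scheme, the words derived by its instances lie in a computable elementary bounded
language. Let $B$ be the product of these languages over all the schemes. This
proves (1).

For (2), suppose that $\post(L,D)$ is semilinear, and apply (1) with
$S=\post(L,D)$ and $\Phi=\{((x,y),y)\mid x\in D,\ y\in\nats^d\}$. For $\sem{L}$,
take for $\Phi$ the identity. The converse implications follow from
Lem.~\ref{lem:easy}.
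\qed
\end{proof}

The case $L=\Sigma^*$ is Leroux's theorem \cite{Ler13}. The theorem also applies
to every bidirected pushdown VASS, since its reachability relations between
empty stacks are semilinear \cite{GMPSZ22}. Another choice of $\Phi$ handles
parameterized families: if from every vector of a semilinear set $D$ some word of
$L$ leads into a semilinear target, then one bounded language contains such a
word for every vector of $D$.

The proof also shows that $\sem{L}$ is additive. By Cor.~\ref{cor:additive}, a
predicate is therefore semilinear as soon as it and its negation both have the
form $\Phi[\sem{L}]$, for test-free machines, CFLs and semilinear relations. This
extends the semilinearity theorem of \cite{AAE06} to systems with a stack.

\smallskip\noindent
{\bf Newton's Iteration.}
Let $\nu_0,\nu_1,\ldots$ be the Newton iterates of a grammar over the semiring of
languages, as in \cite{GMM}. The \emph{Strahler number} of a leaf is $0$. That of
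any other tree is the maximum over its immediate subtrees, plus one if the
maximum is attained at least twice. The language $\nu_{k+1}(X)$ is a subset of
the language generated from $X$, and it contains all words that have a derivation
from $X$ of Strahler number at most $k$ \cite{EKL10}.

\begin{corollary}
Let $L$ be the CFL generated from $X$ over the transitions of a test-free
machine. If $\sem{L}$ is semilinear, then $\sem{\nu_k(X)}=\sem{L}$ for some $k$.
\end{corollary}
\begin{proof}
By the proof of Th.~\ref{th:machine}, finitely many flat schemes realize
$\sem{L}$. Let $b$ bound the Strahler numbers of the subtrees of their loops that
do not contain the hole. Inserting any product of these loops above a tree of
Strahler number $s$ gives Strahler number at most $\max(s,b+1)$. So the Strahler
number of an instance is at most $b+1$ plus the height of $\theta$.
\qed
\end{proof}

\noindent
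{\bf Iterative Algorithm.}
The iteration of \cite{GMM} starts from $L_0=L$. In round $i$ it chooses an
elementary bounded $B_i$ with $\Pi(L_i\cap B_i)=\Pi(L_i)$ and sets
$L_{i+1}=L_i\setminus B_i$. After this round, the configurations found from a
semilinear set $D$ are
\[
 S_i=\bigcup_{j\leq i}\post(L_j\cap B_j,D)=\post\bigl(L\cap(B_0\cup\cdots\cup B_i),D\bigr)\enspace .
\]
The condition on $B_i$ does not ensure convergence, even without recursion.

\begin{example}
Let $a$ add $(1,-1,1)$ and let $b$ add $(-1,1,0)$. Take $L=\{a,b\}^*$ and
$D=\{(0,1,0)\}$. The executable words are the prefixes of $(ab)^\omega$, and the
reachability set is infinite and semilinear. Choose $B_i=(a^*b^*)^{i+1}$, the set
of words with at most $i$ occurrences of the factor $ba$. Then $L_i$ consists of
the words with at least $i$ occurrences. Each of them has a permutation in
$a^*(ba)^ib^*\subseteq L_i\cap B_i$, so the choice is allowed. Yet every $S_i$ is
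finite.
\qed
\end{example}

Let $U_i=(u_1^*\cdots u_m^*)^i$, where $u_1,\ldots,u_m$ are all words of length at
most $i$. The \emph{fair iteration} replaces the language $B_i$ chosen in round
$i$ by $B_iU_i$. This preserves the condition on Parikh images.

\begin{corollary}
For a test-free machine, a CFL $L$ and a semilinear set $D$, the fair iteration
has $S_i=\post(L,D)$ for some $i$ if and only if $\post(L,D)$ is semilinear. For
each $i$, the equality is decidable.
\end{corollary}
\begin{proof}
Each $S_i$ is effectively semilinear by Lem.~\ref{lem:easy}. Conversely, the
language $B$ of Th.~\ref{th:machine}(2) is contained in $U_i$ for all large $i$.

To decide the equality, add transitions for single increments and decrements.
Let $K$ be a regular language of increments whose effects form $D$. Let $K'$ be a
regular language of decrements that subtract exactly the vectors of
$\nats^d\setminus S_i$. Then $S_i\neq\post(L,D)$ if and only if
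$(0,0)\in\sem{KLK'}$. This is an instance of reachability in pushdown VASS, which
is decidable \cite{GKM}.
\qed
\end{proof}

\subsection{Multithreaded Programs with Counters}

Partition the transitions of a test-free machine into alphabets
$\Sigma_1,\ldots,\Sigma_n$, one for each thread, and let the CFL
$L_i\subseteq\Sigma_i^*$ describe thread $i$. The counters are shared. A finite
shared memory can be encoded with one counter for each of its values. Let $K_k$
be the set of schedules with at most $k$ contexts. These are the words
$w_1\cdots w_k$ in which each $w_j$ uses the alphabet of a single thread, and
whose projection on each $\Sigma_i$ is in $L_i$. In general $K_k$ is not
context-free.

\begin{corollary}
For every $k\geq1$, Th.~\ref{th:machine}(1) holds with $K_k$ in place of $L$.
\end{corollary}
\begin{proof}
We sequentialize the threads in the manner of Lal and Reps \cite{LR09}. Take a
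machine with $k$ blocks of $d$ counters, in which the transition $(t,j)$ acts as
$t$ on block $j$. Let $L'_i$ consist of the words over
$\Sigma_i\times\{1,\ldots,k\}$ whose first components spell a word of $L_i$ and
whose second components never decrease. Let $L'$ consist of those words of
$L'_1\cdots L'_n$ in which letters with equal second components belong to the
same thread. The last condition is regular, so $L'$ is a CFL.

Let $h_j$ map $(t,j)$ to $t$ and erase the letters of the other blocks. Then
$K_k=\{h_1(w)\cdots h_k(w)\mid w\in L'\}$. Let $\Phi'$ relate
$((x_0,\ldots,x_{k-1}),(x_1,\ldots,x_k))$ to $s$ whenever
$((x_0,x_k),s)\in\Phi$. For every $w\in L'$,
\[
 \Phi'[\sem{w}]=\Phi[\sem{h_1(w)\cdots h_k(w)}]\enspace .
\]
Theorem~\ref{th:machine}(1) for $L'$, $\Phi'$ and $S$ gives an elementary bounded
$B'$. We take $B=h_1(B')\cdots h_k(B')$.
\qed
\end{proof}

\subsection{Limits of the Results}

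{\bf Zero Tests.}
Without recursion, nested zero tests are harmless. Indeed, for a VASS with nested
zero tests, consider the words that spell a source in unary, then a transition
sequence executable from it, then the target in unary. They are accepted by a
system of the same kind. Applying Th.~\ref{th:lang} with the homomorphism that
extracts source and target recovers Guttenberg's flattability theorem
\cite{Gut24}. With recursion, one tested counter is already too much.

\begin{proposition}
There are a one-counter machine with a zero test and a CFL $L$ such that
$\post(L,\{0\})=\nats$, while $\post(L\cap B,\{0\})$ is finite for every
elementary bounded $B$.
\end{proposition}
\begin{proof}
Let $\mathsf i$, $\mathsf d$ and $\mathsf z$ be the increment, the decrement and
the zero test, and let $L=\{\mathsf d^n\mathsf z\,\mathsf i^{n+1}\mid n\geq0\}^*$.
The only word of $L$ leading from $0$ to $n\geq1$ is
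$\mathsf z\mathsf i\cdot\mathsf d\mathsf z\mathsf i^2\cdots
\mathsf d^{n-1}\mathsf z\mathsf i^n$. In this word the distances between
consecutive occurrences of $\mathsf z$ are pairwise distinct. So it has no factor
$w^3$ in which $w$ contains $\mathsf z$. If it belongs to $w_1^*\cdots w_k^*$, it
follows that $n\leq2(|w_1|+\cdots+|w_k|)$.
\qed
\end{proof}

\noindent
{\bf Non-Semilinear Images.}
Semilinearity cannot be omitted from the last claim of Th.~\ref{th:lang}. Nor can
it be replaced by a decidable condition that is both necessary and sufficient.

\begin{proposition}
Some reachability language of a labeled VASS is not Parikh-bounded. For labeled
VASS with $\varepsilon$-transitions, Parikh-boundedness of the reachability
language is undecidable.
\end{proposition}
\begin{proof}
Take a vector addition system whose reachability set is not semilinear
\cite{HP79}, and let $K$ be its language of executable transition sequences. The
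reachability set is an affine image of $\Pi(K)$, so $\Pi(K)$ is not semilinear.
By the formula in the proof of Lem.~\ref{lem:easy}, $\Pi(K\cap B)$ is semilinear
for every elementary bounded $B$. Hence $K$ is not Parikh-bounded.

Inclusion between reachability sets $X_1,X_2\subseteq\nats^d$ of vector addition
systems is undecidable \cite{Hack76}. Using fresh letters, put
$\hat x=b_1^{x_1}\cdots b_d^{x_d}$ and $\hat X_i=\{\hat x\mid x\in X_i\}$. Let
$K'$ be obtained by sorting the letters in each word of $K$. One can construct a
VASS for $L=\hat X_1K'\cup\hat X_2K$; for the sorted parts, it runs silently and
then prints the contents of counters. If $X_2\subseteq X_1$, the bounded subset
$\hat X_1K'$ has the same Parikh image as $L$. Now suppose that
$x\in X_2\setminus X_1$ and $\Pi(L\cap B)=\Pi(L)$. Then
$\{w\in K\mid\hat xw\in B\}$ has Parikh image $\Pi(K)$. It is bounded, because
the suffixes of a bounded language form a bounded language. This contradicts the
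first part. So $L$ is Parikh-bounded if and only if $X_2\subseteq X_1$.
\qed
\end{proof}

\end{document}
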